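# The price of history dependence in regression with right-censored outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust learners for right-censored outcomes allow the transition and censoring hazards to depend on the entire past, but their guarantees presuppose convergence rates for the nuisance estimators. This paper studies what can be achieved when the past is not reduced to a summary of fixed dimension. We consider finite-state jump processes whose hazards are bounded above and away from zero. The hazards are smooth in the baseline covariates, in time and in all previous jump times, uniformly in the number of jumps. For the expected time spent ill in an illness–recovery model with $s$-Hölder hazards, the minimax risk is $\exp\{-(1+o(1))\sqrt{8s\log n\log\log n}\}$. No finite amount of smoothness therefore gives a polynomial rate. If instead the transition and censoring hazards belong to Gevrey classes, and $\sigma$ is the smaller of their two orders, the minimax risk is $n^{-\min(1/2,\,1/\sigma)+o(1)}$. The upper bounds hold for every finite state space and every bounded outcome. The first comes from a third-order correction of the doubly robust learner, and the second from the learner itself.

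*Keywords:* Censoring unbiased transformation, Gevrey class, higher-order influence function, minimax lower bound, non-Markov multi-state model.

## 1 Introduction

Many outcomes in event history analysis are functions of a path that can revisit its states. An example is the time $Y$ spent ill when recovery and relapse are possible. Both the next transition and the decision to drop out may depend on everything that has happened so far. One would still like to estimate $m(w)=\mathbb E[Y\mid W=w]$ for baseline covariates $W$.

Sandqvist (2024) does so by extending the pseudo-outcomes of Rubin and van der Laan (2007) to general processes and using them in the DR-learner of Kennedy (2023). Proposition 1 of that paper shows that the learner matches an oracle with rate $n^{-\alpha}$ if the two nuisance estimators have rates $n^{-\alpha_1}$ and $n^{-\alpha_2}$ with $\alpha_1+\alpha_2>\alpha$. The paper suggests that useful nuisance rates probably require the history to act through a process of fixed dimension, and it leaves sufficient conditions for future work. Maltzahn et al. (2026) also argue for history-dependent censoring in models with recurrence, while noting a need for dimension reduction. We ask whether such a reduction is necessary, for any estimator.

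One line of work gives lower bounds with finitely many covariates. Without smoothness, uniformly consistent estimation is impossible (Robins and Ritov, 1997). With $k$ covariates and $s$-Hölder nuisance functions, a mean that is missing at random cannot be estimated faster than $n^{-\min\{1/2,\,4s/(4s+k)\}}$. Higher-order influence functions attain this rate when the covariate density is regular enough (Robins et al., 2008, 2009). Rough covariate densities can slow related problems further (Aronow and Lopatto, 2026; Hou and Li, 2026). A second line shows that first-order methods are optimal when nothing is known beyond the accuracy of given nuisance estimates (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). A third concerns uncensored regression on a Poisson process, where Cadre and Truquet (2015) obtain subpolynomial rates for a series estimator. To our knowledge, no minimax rate is available for a censored mean when the hazards depend smoothly on an unbounded number of past jumps.

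This paper gives two such rates for the illness–recovery model with hazards bounded above and away from zero. With Hölder hazards of any finite order, the risk decays more slowly than every power of $n$, and we find the leading constant in its logarithm. With infinitely differentiable hazards of Gevrey order $\sigma$, polynomial rates return, and their exponent is $\min(1/2,1/\sigma)$. Thus finite smoothness cannot replace a summary of fixed dimension, but sufficiently slow growth of the derivatives can. In the Gevrey model we also show that the condition $\alpha<\alpha_1+\alpha_2$ can be relaxed to $\alpha<2\max(\alpha_1,\alpha_2)$, for $\alpha\le1/2$ and the nuisance rates obtained here. No estimator is uniformly faster than this threshold allows.

The proofs build on several known ideas. The Hölder lower bound uses random bumps as in Birgé and Massart (1995) and Robins et al. (2009), now in growing dimension. Expanding a density functional to third order goes back to Kerkyacharian and Picard (1996), and priors with matching moments to Lepski et al. (1999). We add bounds on all derivatives of the censored-data functional that do not depend on the length of the history. For the Gevrey lower bound, we replace disjoint bumps by overlapping trigonometric polynomials.

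Section 2 introduces the model and the derivative bounds. Section 3 states the minimax rates, and Section 4 discusses their scope. The proofs are in Sections A–D.

## 2 History-dependent hazards and the doubly robust transformation

### 2.1 Model

The full data are $X=(W,Z)$. Here $W\in[0,1]^q$, where $q=0$ is allowed, and $Z$ is a finite-state jump process on $[0,1]$ with a fixed initial state. The outcome $Y=Y(Z)$ is a known measurable function with $|Y|\le1$. Write $X^t$ for the process stopped at $t$. We observe $n$ independent copies of $(C,X^C)$, where $C=1$ means that the subject is uncensored.

An *event* is a jump or a censoring. Each state has a known set of permitted events. Let $S_k=\{0<t_1<\dots<t_k<1\}$, which has volume $1/k!$. After $k$ jumps through the states $\mathbf z=(z_0,\dots,z_k)$, the hazard at time $t$ of a permitted event $j$ is
$$\lambda_{\mathbf zj}(w,t_1,\dots,t_k,t),$$
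a function on $[0,1]^q\times S_{k+1}$. The transition hazards generate $Z$ given $W$, and thereby define $m(w)$ for every $w$. The censoring hazard, denoted $\gamma_t$ along a path, generates $C$ given $X$. Fix $B>1$.

**Assumption 1** (Boundedness.) The density of $W$ and the hazards of all permitted events take values in $[1/B,B]$. ⋄

Coarsening at random holds by construction, and $\mathbb P(C=1\mid X)\ge e^{-B}$. Assumptions 1 and 2 of Sandqvist (2024) are therefore satisfied. We impose one of the following two conditions, in which $\partial^\nu$ is a partial derivative in any of the arguments.

**Assumption 2** (Hölder hazards.) Let $s>0$ and $d=\lceil s\rceil-1$. Every hazard satisfies $|\partial^\nu\lambda|\le B$ for $|\nu|\le d$, and $|\partial^\nu\lambda(x)-\partial^\nu\lambda(x')|\le B|x-x'|_1^{s-d}$ for $|\nu|=d$. ⋄

**Assumption 3** (Gevrey hazards.) Let $\sigma_1,\sigma_2\in[1,\infty)$. For all $\nu$,
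$$|\partial^\nu\lambda|\le B^{1+|\nu|}(|\nu|!)^{\sigma_i},$$
where $i=1$ for transition hazards and $i=2$ for censoring hazards. ⋄

Order $\sigma_i=1$ corresponds to analytic hazards. For a fixed $w_0\in[0,1]^q$, the minimax risk is
$$R_n=\inf_{\hat m}\sup_{\mathbb P}\mathbb E|\hat m-m(w_0)|,$$
where the supremum runs over all laws satisfying the assumptions in force.

The lower bounds concern the **illness–recovery model**. There, $Z$ starts in state 0 (healthy) and alternates between 0 and 1 (ill). Censoring is permitted in both states, and $Y=\int_0^1Z(t)\,dt$.

Throughout, $\ell=\log n$ and $\Lambda_n=\sqrt{\ell\log\ell}$. The letter $K$ denotes constants that may depend on the model and on fixed tuning parameters, but not on $n$, $k$ or $\mathbb P$.

### 2.2 Transformation

Fix $w$. The observation $O=(C,Z^C)$ lies in $\mathcal O=\bigcup_k\mathcal O_k$, where $\mathcal O_k$ consists of the observations with $k$ events. It is a union of at most $K^k$ copies of $S_k$ and carries Lebesgue measure. The single point of $\mathcal O_0$ has mass one.

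The density of $O$ is the product of the hazards of the $k$ events and the exponential of minus the integrated total hazard. Let $\mathcal D$ be the set of such densities generated by measurable hazards in $[1/B,B]$. For a constant $K_0$, every $p\in\mathcal D$ satisfies
$$K_0^{-k-1}\le p\le K_0^{k+1}\quad\text{on }\mathcal O_k.\tag{1}$$

For an uncensored path $x$, let $f_p(t,x)$ be the value of $p$ at the observation that follows $x$ and is censored at $t$. It is zero if censoring is not permitted there. Let $g_p(t,x)$ be the integral of $p$ over all continuations of $x^t$ after time $t$. Both are linear in $p$, and $\gamma_t=f_p/g_p$.

The transition hazards are likewise linear functionals of $p$ divided by $g_p$. The hazards of a mixture are therefore weighted averages of the component hazards, so $\mathcal D$ is closed under mixing. The full-data density and the estimand are
$$\psi_x(p)=p(x)\exp\int_0^1\frac{f_p(t,x)}{g_p(t,x)}\,dt,\qquad \Psi(p)=\int Y(x)\psi_x(p)\,dx,$$
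where integrals in $x$ run over uncensored paths.

With $M_t=\mathbb E[Y\mid X^t]$ and $G_t=\exp(-\int_0^t\gamma_u\,du)$ computed under $p$, the doubly robust pseudo-outcome is
$$Y_p^*=\frac{Y1_{(C=1)}}{G_1}+\frac{M_C1_{(C<1)}}{G_C}-\int_0^C\frac{M_t\gamma_t}{G_t}\,dt.$$
It is bounded uniformly over $\mathcal D$.

Call a function $u$ on $\mathcal O$ *admissible* if, for some $A$, $|u|\le A^{k+1}$ on every $\mathcal O_k$. For fixed $x$, the functions $f_u$ and $g_u$ are then bounded in $t$, while $g_p$ is bounded away from zero. Hence $\psi_x$ has directional derivatives $D^j\psi_x(p)$ of all orders. Define the symmetric multilinear forms
$$\Psi_p^{(j)}[u_1,\dots,u_j]=\int Y(x)\,D^j\psi_x(p)[u_1,\dots,u_j]\,dx.$$

**Proposition 1** (Derivative bounds.) *Let $p\in\mathcal D$, let $u_1,\dots,u_j$ be admissible, and let $r_i\in[1,\infty)$ satisfy $\sum_i1/r_i\le1$. Then*
$$\int\big|D^j\psi_x(p)[u_1,\dots,u_j]\big|\,dx\le K\prod_{i=1}^j\|u_i/p\|_{L^{r_i}(p)},$$
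*where $K$ depends only on $j$ and $B$. Moreover, $\Psi_p^{(1)}[u]=\int Y_p^*u$ and $\Psi_p^{(1)}[p]=\Psi(p)$.*

The proof is in Section A. Although $\Psi$ couples histories of all lengths, its derivatives obey the same Hölder inequality as the integral of a product.

## 3 Minimax rates

### 3.1 Finitely many derivatives

**Theorem 3.1** (Minimax risk with Hölder hazards.) *Under Assumptions 1 and 2,*
$$R_n\le\exp\big\{-(1+o(1))\sqrt{8s\log n\log\log n}\big\}.$$
*In the illness–recovery model, this holds with equality.*

The lower bound is proved in Section B and the upper bound in Section C. To see where the rate comes from, note that subjects with $k$ jumps make up roughly a fraction $1/k!$ of the population. Their contribution to $m$ can be learned with relative error roughly $n^{-4s/k}$. The product is largest near $k=\sqrt{8s\ell/\log\ell}$.

The oracle has no such difficulty. The function $m$ is $s$-Hölder by Section C.1 and the oracle pseudo-outcomes are bounded, so local polynomial regression has rate $n^{-s/(2s+q)}$. In the illness–recovery model, no estimator attains this or any other polynomial rate uniformly, however large $s$ is.

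We now describe the estimator behind the upper bound. For $1\le r\le4$, put
$$\|u\|_r^r=\sum_kK_0^{3(k+1)}\int_{\mathcal O_k}|u|^r.$$
By (1), $\|u/p\|_{L^r(p)}\le\|u\|_r$ for every $p\in\mathcal D$.

A *cell of mesh $1/L$* is the intersection of a domain with a cube from the regular grid of side $1/L$. For $c>0$, let $V_c$ be the space of functions on $\mathcal O$ that

- are unrestricted on $\mathcal O_0$;
- are polynomials of degree at most $d$ on each cell of mesh $1/\lceil n^{c/k}\rceil$ in $\mathcal O_k$, for $1\le k\le\ell^{2/3}$;
- vanish on $\mathcal O_k$ for $k>\ell^{2/3}$.

Let $(e_a)$ be a Lebesgue-orthonormal basis of $V_c$, and let $\Pi_c$ be the orthogonal projection onto $V_c$. If $\mathbb P_n^i$ is the empirical measure of fold $i$, then $\tilde p_c^{\,i}=\sum_a(\mathbb P_n^ie_a)e_a$ is unbiased for $\Pi_cp$.

**Algorithm 1** (Third-order learner.) The tuning parameter is $\theta\in(0,1)$.

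1. **Localization.** If $q\ge1$, fix a cube in $[0,1]^q$ of side $h=\exp(-\ell^{2/3})$ containing $w_0$. Keep the first $\lfloor nh^q/(2B)\rfloor$ subjects in the cube, and use that number as $n$ below. Return 0 if there are too few.
2. **Nuisance estimation.** Split the sample evenly into folds $0,1,2,3$. From a fixed countable $\|\cdot\|_4$-dense subset of $\mathcal D$, choose $\hat p$ to minimize $\|\hat p-\tilde p_\theta^{\,0}\|_4$ to within $1/n$.
3. **Correction.** Put $u_i=\tilde p_{3\theta/2}^{\,i}-\hat p$, $v_i=\tilde p_{2\theta}^{\,i}-\hat p$ and $y_i=\tilde p_8^{\,i}-\hat p$. Return
$$\hat m=\mathbb P_n^1Y^*_{\hat p}+\tfrac12\Psi^{(2)}_{\hat p}[v_1,\,2y_2-v_2]+\tfrac16\Psi^{(3)}_{\hat p}[u_1,\,u_2,\,3y_3-2u_3].$$

The first term is a DR-learner with a local average as its second step. The full estimator has risk at most $\exp\{-(\sqrt{8s\theta}+o(1))\Lambda_n\}$, and $\theta$ can be taken arbitrarily close to one.

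### 3.2 Infinitely many derivatives

**Theorem 3.2** (Minimax risk with Gevrey hazards.) *Under Assumptions 1 and 3, with $\sigma=\min(\sigma_1,\sigma_2)$,*
$$R_n\le n^{-\min(1/2,\,1/\sigma)+o(1)}.$$
*In the illness–recovery model, this holds with equality. If in addition $q=0$ and $\sigma<2$, then $R_n\asymp n^{-1/2}$.*

The lower bound is proved in Section B. The upper bound uses the DR-learner without further correction. Hazards are fitted on one half of the sample and give $\hat M$, $\hat\gamma$ and pseudo-outcomes $\hat Y^*$. On the other half, we form the learner and its oracle version,
$$\hat m=\sum_i\omega_i\hat Y_i^*,\qquad\tilde m=\sum_i\omega_iY_i^*.$$
The weights $\omega_i$ depend only on the baseline covariates of that half.

**Proposition 2** (Oracle efficiency with full history dependence.) *Under Assumptions 1 and 3, the hazard estimators of Section D.1 satisfy, uniformly in $w$ and $\mathbb P$,*
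$$\mathbb E\Big[\int_0^1(\hat M_t-M_t)^2dt\,\Big|\,W=w\Big]\le n^{-1/\sigma_1+o(1)},\qquad\mathbb E\Big[\int_0^1(\hat\gamma_t-\gamma_t)^2dt\,\Big|\,W=w\Big]\le n^{-1/\sigma_2+o(1)}.$$
*The expectations include the training sample. Suppose that $\sum_i|\omega_i|=O_{\mathbb P}(1)$ and $\sum_i\omega_i^2=O_{\mathbb P}(n^{-2\alpha})$, where $\alpha\le1/2$ and $\alpha<1/\sigma$. Then $\hat m-\tilde m=o_{\mathbb P}(n^{-\alpha})$.*

The proof is in Section D. Up to $o(1)$, the nuisance exponents are $\alpha_i=1/(2\sigma_i)$. The product condition of Sandqvist (2024) would require $\alpha<\alpha_1+\alpha_2$, while Proposition 2 only requires $\alpha<2\max(\alpha_1,\alpha_2)$. The gain arises because the estimation errors concentrate on rare paths, which makes the Cauchy–Schwarz inequality wasteful.

Theorem 3.2 shows that the new threshold cannot be raised. In particular, when $\sigma_1=\sigma_2>2$, the product rate is minimax up to a factor $n^{o(1)}$. Higher-order corrections then bring no polynomial gain, unlike in Hölder models of fixed dimension.

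**Remark 1** (The role of recurrence.) Suppose that the number of jumps is bounded, as in the irreversible illness–death model. Then the dimensions $D_k$ in Section D are $n^{o(1)}$ and no path lengths are discarded. The same proof gives $R_n\le n^{-1/2+o(1)}$ for every $\sigma$. The threshold at $\sigma=2$ is therefore caused by recurrence. ▽

## 4 Discussion

A single reversible transition is enough to make history-dependent censoring statistically expensive. Positivity holds throughout, the hazards are bounded, and the expected number of jumps is bounded. The difficulty comes from the small fraction of subjects whose histories are too long for their hazards to be learned.

The results have several limitations. They are minimax statements, and the least favorable hazards change with $n$. The $o(1)$ terms decay slowly, so the formulas should not be read as finite-sample approximations. The estimators use the smoothness parameters and are not designed for fast computation.

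Two questions remain. If the transition and censoring hazards have different Hölder exponents, our bounds for the larger and the smaller exponent give $-\log R_n\asymp\Lambda_n$, but they do not identify the constant. At $\sigma=2$ and $q=0$, we do not know whether the exact root-$n$ rate is attainable.

## A Proof of Proposition 1

Put $a_i=u_i/p$, $\bar a_i=g_{u_i}/g_p$ and $a_i^c=f_{u_i}/f_p$, with $a_i^c=0$ where $f_p=0$. Then $\bar a_i(t,x)=\mathbb E_p[a_i(O)\mid C>t,Z^t=x^t]$. Also, $a_i^c(t,x)$ is the value of $a_i$ at the observation censored at $t$. The censoring hazard associated with $p+\sum_i\tau_iu_i$ is
$$\gamma_t\,\frac{1+\sum_i\tau_ia_i^c}{1+\sum_i\tau_i\bar a_i}.$$
Its mixed derivative at zero in the variables $(\tau_i)_{i\in I}$ has absolute value at most $|I|!\,\gamma_t\prod_{i\in I}A_i$, where $A_i=|a_i^c|+|\bar a_i|$. Define
$$N_i(x)=\Big(|a_i(x)|^{r_i}+\int_0^1\gamma_tA_i(t,x)^{r_i}dt\Big)^{1/r_i}.$$
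The measure $\gamma_t\,dt$ has mass at most $B$, so Hölder's inequality gives $\int_0^1\gamma_t\prod_{i\in I}A_i\,dt\le B\prod_{i\in I}N_i$. The product and chain rules now yield
$$|D^j\psi_x(p)[u_1,\dots,u_j]|\le Kp(x)\prod_iN_i(x).$$

By the definition of the hazard and Jensen's inequality, respectively,
$$\mathbb E_p\int_0^1 1_{(C>t)}\gamma_t|a_i^c|^{r_i}dt\le\mathbb E_p|a_i|^{r_i},\qquad\mathbb E_p\int_0^1 1_{(C>t)}\gamma_t|\bar a_i|^{r_i}dt\le B\,\mathbb E_p|a_i|^{r_i}.$$
Since $1_{(C=1)}\le1_{(C>t)}$ for $t<1$, it follows that $(\int N_i^{r_i}p\,dx)^{1/r_i}\le K\|a_i\|_{L^{r_i}(p)}$. Hölder's inequality in $x$ proves the bound.

For $j=1$, the derivative is
$$\Psi_p^{(1)}[ap]=\mathbb E_p\Big[\frac{Y1_{(C=1)}}{G_1}\Big\{a+\int_0^1\gamma_t(a^c-\bar a)\,dt\Big\}\Big].$$
Inside the time integral, condition on the observed history at $t$. This replaces $Y1_{(C=1)}/G_1$ by $1_{(C>t)}M_t/G_t$. The $a^c$ term becomes $\mathbb E_p[a1_{(C<1)}M_C/G_C]$. The $\bar a$ term becomes $\mathbb E_p[a\int_0^CM_t\gamma_t/G_t\,dt]$. The total is $\mathbb E_p[aY_p^*]$. Taking $a=1$ in the display gives $\Psi_p^{(1)}[p]=\Psi(p)$. ∎

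## B Proof of the lower bounds

### B.1 A common construction

Take $W$ uniform and independent of $(Z,C)$, and fix an even integer $k$. Set all hazards equal to one, except after exactly $k$ jumps. At that stage, let the transition hazard be $1+\xi(\mathbf t)$ and the censoring hazard $1-\xi(\mathbf t)$. Here $\mathbf t=(t_1,\dots,t_k)$ and $0\le\xi\le1-1/B$, so Assumption 1 holds.

The total hazard is always two. The observed density is therefore affine in $\xi$:
$$p_\xi=p_0(1+\chi\xi),\tag{2}$$
where $\chi$ is $1$ if event number $k+1$ is a jump, $-1$ if it is a censoring, and $0$ if there is no such event.

The estimand is not affine. In the full data, the first $k$ jump times have density $e^{-t_k}$. The subject is then healthy and falls ill after an exponential time with rate $1+\xi(\mathbf t)$. The probability of being ill $v$ time units after that is $(1+e^{-2v})/2$. Consequently,
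$$m(\xi)=\text{const}-\int_{S_k}\int_0^{1-t_k}\rho(\mathbf t,u)\,e^{-u\xi(\mathbf t)}\,du\,d\mathbf t,\tag{3}$$
where the constant does not depend on $\xi$ and
$$\rho(\mathbf t,u)=\tfrac12e^{-t_k-u}\big(1+e^{-2(1-t_k-u)}\big)\in[1/(2e),1].$$

Let $\varphi_1,\dots,\varphi_{L^k}$ be nonnegative functions on $[0,1]^k$ with $\sum_j\varphi_j\le1$ and $\int\varphi_j\le L^{-k}$. For $0<\delta\le1-1/B$, put
$$\xi=\delta\sum_j\varepsilon_j\varphi_j,\qquad h_j=\delta\varphi_j\chi p_0.$$
Then $p_\xi=p_0+\sum_j\varepsilon_jh_j$ and $\int|h_j|\le L^{-k}$.

Fix an integer $r\ge2$. Let $\pi_0$ and $\pi_1$ be the laws of $T/r$, where $T$ is binomial$(r,1/2)$ conditioned to be even and odd, respectively. Their difference is a multiple of an $r$-th finite difference, so their moments agree up to order $r-1$. Moreover, for some $c_r>0$,
$$\int e^{-y\varepsilon}\,d(\pi_0-\pi_1)(\varepsilon)=2^{1-r}(1-e^{-y/r})^r\ge c_ry^r,\qquad0\le y\le1.$$

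Under prior $i\in\{0,1\}$, draw the $\varepsilon_j$ independently from $\pi_i$. The prior mean of $e^{-u\xi(\mathbf t)}$ is then a product over $j$. Exchange its factors one at a time. At each step the remaining factors have product at least $e^{-1}$, so
$$\mathbb E_0e^{-u\xi}-\mathbb E_1e^{-u\xi}\ge e^{-1}c_r(u\delta)^r\sum_j\varphi_j^r.$$
By (3), the prior means of the estimand differ by
$$\Gamma:=\mathbb E_1m-\mathbb E_0m\ge c_r'\,\delta^r\int_{S_k\cap\{t_k\le1/2\}}\sum_j\varphi_j^r.\tag{4}$$

Changing one $\varepsilon_j$ changes $m$ by at most $L^{-k}$. By the Efron–Stein inequality, each prior variance of $m$ is at most $L^{-k}$. Let $Q_i$ be the law of the $n$ observations under prior $i$. Any estimator satisfies $\sum_i\int|\hat m-\mathbb E_im|\,dQ_i\ge\Gamma\{1-\mathrm{TV}(Q_0,Q_1)\}$. Hence
$$R_n\ge\tfrac12\Gamma\{1-\mathrm{TV}(Q_0,Q_1)\}-L^{-k/2}.\tag{5}$$

### B.2 Hölder hazards

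Take $r=2$, an even $k\sim\sqrt{8s\ell/\log\ell}$, and $L=2\lceil n^{2/k}\rceil$. Fix a smooth $\phi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Use the disjointly supported functions
$$\varphi_j(\mathbf t)=\prod_{i=1}^k\phi(Lt_i-j_i),\qquad j\in\{0,\dots,L-1\}^k.$$

A derivative of order at most $d+1$ affects at most $d+1$ factors, so $|\partial^\nu\xi|\le K\delta L^{|\nu|}$ for these orders. For $|\nu|=d$, the increments of $\partial^\nu\xi$ are therefore at most
$$K\delta L^d\min(1,L|x-x'|_1)\le K\delta L^s|x-x'|_1^{s-d}.$$
Assumption 2 holds with $\delta=cL^{-s}$ for a small constant $c$.

Prior 1 is a point mass at $\varepsilon_j\equiv1/2$, with observed density $\bar p\ge p_0/2$. Under prior 0, the density is $\bar p+\frac12\sum_j\eta_jh_j$ for independent random signs $\eta_j$. Put $b_j=\frac14\int h_j^2/\bar p\le L^{-k}$. With an independent copy $\eta'$ of the signs, disjointness gives
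$$\int\Big(\frac{dQ_0}{dQ_1}\Big)^2dQ_1=\mathbb E\Big(1+\sum_j\eta_j\eta_j'b_j\Big)^n\le\prod_j\cosh(nb_j)\le\exp(n^2L^{-k}/2).$$
Since $n^2L^{-k}\le2^{-k}$, we obtain $\mathrm{TV}(Q_0,Q_1)\to0$.

There are $\binom{L/2}{k}\ge(L/(2k))^k$ grid cubes with $j_1<\dots<j_k<L/2$. Each contributes at least $(2L)^{-k}$ to the integral in (4). Thus $\Gamma\ge c'L^{-2s}(4k)^{-k}$, and
$$-\log\Gamma\le\frac{4s\ell}{k}+k\log k+O(k)=(\sqrt{8s}+o(1))\Lambda_n.$$
As $L^{-k/2}\le1/n$, inequality (5) proves the lower bound in Theorem 3.1. ∎

### B.3 Gevrey hazards

First take $k=0$, with $t_0=0$, and compare the constants $\xi=0$ and $\xi=n^{-1/2}/2$. By (2), the chi-squared divergence between the samples is at most $e^{1/4}-1$. By (3), the estimands differ by at least $cn^{-1/2}$. Hence $R_n\ge c'n^{-1/2}$, which settles the case $\sigma\le2$.

Now let $\sigma>2$. Fix $\theta\in(2/\sigma,1)$ and an integer $r>1/(1-\theta)$. Take $L=\lceil\ell^{\theta\sigma}\rceil$ and an even $k\sim\ell/(\theta^2\sigma\log\ell)$. Then
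$$L^k=n^{1/\theta+o(1)},\qquad k!=n^{1/(\theta^2\sigma)+o(1)},\qquad K^k=n^{o(1)}.$$

For $j=0,\dots,L-1$, consider the shifted Fejér kernels
$$F_j(t)=L^{-2}\Big|\sum_{a=0}^{L-1}e^{2\pi\mathrm ia(t-j/L)}\Big|^2.$$
They are nonnegative, sum to one, and have integral $1/L$. Also $\max_jF_j(t)\ge4/\pi^2$ for every $t$, as one sees by taking $j/L$ nearest to $t$ modulo one. Use $\varphi_j(\mathbf t)=\prod_iF_{j_i}(t_i)$.

*Smoothness.* The function $\xi$ is a trigonometric polynomial of degree less than $L$ in each variable, and $|\xi|\le\delta$. Bernstein's inequality states that differentiating such a polynomial in one variable multiplies its supremum norm by at most $2\pi L$. Combining this with $y^j/j!\le e^y$ for $y=(2\pi L)^{1/\sigma}$ gives
$$|\partial^\nu\xi|\le\delta(2\pi L)^{|\nu|}\le\delta\,(|\nu|!)^\sigma\exp\{\sigma(2\pi L)^{1/\sigma}\}.$$
Assumption 3 therefore holds with
$$\delta=(1-1/B)\exp\{-\sigma(2\pi L)^{1/\sigma}\}=n^{-o(1)}.$$

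*Separation.* By (4),
$$\Gamma\ge c_r'\,\delta^r(4/\pi^2)^{kr}\,2^{-k}/k!=n^{-1/(\theta^2\sigma)+o(1)}.$$
Since $\theta\sigma>2$, we have $L^{-k/2}=o(\Gamma)$.

*Indistinguishability.* Change the law of one $\varepsilon_j$ at a time from $\pi_0$ to $\pi_1$. Given the other coefficients, the sample has density $(p'+\varepsilon_jh_j)^{\otimes n}$, where $p'$ is a probability density. This is a polynomial in $\varepsilon_j$ whose coefficient of degree $i$ has $L^1$ norm at most $\binom ni L^{-ki}$. Terms of degree less than $r$ have the same mean under $\pi_0$ and $\pi_1$. Summing over the $L^k$ exchanges gives, for large $n$,
$$\mathrm{TV}(Q_0,Q_1)\le L^k\sum_{i\ge r}\frac{(nL^{-k})^i}{i!}\le eL^k(nL^{-k})^r=n^{\{1-r(1-\theta)\}/\theta+o(1)}\to0.$$

Thus (5) gives $R_n\ge n^{-1/(\theta^2\sigma)+o(1)}$. Since $\theta$ can be arbitrarily close to one, the lower bound in Theorem 3.2 follows. ∎

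## C Proof of the upper bound in Theorem 3.1

Write $\mathcal E_n$ for any quantity bounded by $\exp\{-(\sqrt{8s\theta}+o(1))\Lambda_n\}$ uniformly over the model. This includes $n^{-c}$ and $\exp(-c\ell^{2/3})$ for every fixed $c>0$. We show that Algorithm 1 has risk $\mathcal E_n$.

### C.1 Smoothness and localization

Let $\|f\|_{C^s}$ be the smallest constant that can replace $B$ in the inequalities of Assumption 2. On a convex domain, the product rule gives $\|fg\|_{C^s}\le K\|f\|_{C^s}\|g\|_{C^s}$. The chain rule bounds $\|e^f\|_{C^s}$ in terms of $s$ and $\|f\|_{C^s}$. Neither bound involves the dimension, since distances are measured by $|\cdot|_1$.

An integrated hazard between consecutive event times can be written as
$$(t_i-t_{i-1})\int_0^1\lambda\big(w,t_1,\dots,t_{i-1},(1-y)t_{i-1}+yt_i\big)\,dy,$$
so its $C^s$ norm is at most $K$. On $\mathcal O_k$, the conditional density $p_w$ is a product of at most $2k+1$ factors of bounded norm. As a function of $(w,t_1,\dots,t_k)$, it therefore satisfies
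$$\|p_w\|_{C^s}\le K^{k+1}.\tag{6}$$
The same bound holds for the full-data density. Since $\sum_kK^k/k!<\infty$, it follows that $\|m\|_{C^s}\le K$.

By Chernoff's bound, the localization step fails with probability $O(1/n)$. Otherwise it leaves $n^{1-o(1)}$ independent observations from a mixture $p\in\mathcal D$ of the densities $p_w$. This mixture satisfies (6) in the time variables. Proposition 1 with $j=r_1=1$ gives
$$|\Psi(p)-m(w_0)|\le K\int|p-p_{w_0}|\le Kh^{\min(s,1)}=\mathcal E_n.$$
Replacing $n$ by $n^{1-o(1)}$ multiplies $\Lambda_n$ by $1+o(1)$. It thus remains to estimate $\Psi(p)$ from $n$ observations with density $p$.

### C.2 Approximation and nuisance estimation

We use the inequality of Brudnyi and Ganzburg (1973). If $U\subset\mathbb R^k$ is a convex body, $E\subset U$ has positive volume, and $P$ is a polynomial of degree at most $d$, then
$$\sup_U|P|\le(4k|U|/|E|)^d\sup_E|P|.$$
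Taking $E$ to be the set where $P^2$ is at most twice its average gives
$$\sup_UP^2\le2(8k)^{2d}\,|U|^{-1}\int_UP^2.\tag{7}$$

A nonempty cell of mesh $1/L$ in $S_k$ is convex and has volume at least $L^{-k}/k!$. For $k\le\ell^{2/3}$, both $K^k$ and $k!$ are $n^{o(1)}$. Hence (7) shows that the basis of $V_c$ satisfies
$$\sup_{\mathcal O}\sum_ae_a^2\le n^{c+o(1)}.\tag{8}$$

By (7), $\Pi_c$ increases supremum norms on a cell by a factor of at most $\sqrt2(8k)^d$. Taylor's theorem and (6) then give $|p-\Pi_cp|\le K^kn^{-cs/k}$ on $\mathcal O_k$ for $1\le k\le\ell^{2/3}$. For $1\le r\le4$, it follows that
$$\|p-\Pi_cp\|_r^r\le\sum_{k\ge1}\frac{K^k}{k!}n^{-crs/k}+\sum_{k>\ell^{2/3}}\frac{K^k}{k!}\le\exp\{-(\sqrt{2crs}+o(1))\Lambda_n\}.\tag{9}$$
To check the last step, note that the second sum is at most $\exp(-\ell^{2/3})$ for large $n$. In the first sum, the terms with $k\le\sqrt\ell/\log\ell$ total at most $K\exp(-crs\sqrt\ell\log\ell)$. For the remaining terms, use
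$$\frac{K^k}{k!}\le2^{-k}\exp\{-(\tfrac12-o(1))k\log\ell\},\qquad\tfrac12k\log\ell+\frac{crs\,\ell}{k}\ge\sqrt{2crs}\,\Lambda_n.$$

At each point of $\mathcal O$, $\tilde p_\theta^{\,0}$ is an average of independent variables. By (1) and (8), their absolute values and second moments are at most $n^{\theta+o(1)}$. The fourth central moment of the average is therefore at most $n^{-2(1-\theta)+o(1)}$.

Put $\Delta=p-\hat p$. Since $p\in\mathcal D$, we have $\|\Delta\|_4\le2\|\tilde p_\theta^{\,0}-p\|_4+1/n$. Applying (9) with $c=\theta$ and $r=4$ gives
$$\mathbb E\|\Delta\|_4^4=\mathcal E_n.\tag{10}$$

### C.3 Bias

Condition on fold 0, and take all derivatives at $\hat p$. Let $u,v,y$ be the means of $u_i,v_i,y_i$. Their $\|\cdot\|_4$ norms are bounded, and $\Delta-u$, $\Delta-v$ and $\Delta-y$ equal $p-\Pi_cp$ for $c=3\theta/2$, $2\theta$ and $8$, respectively. By independence of the folds and Proposition 1, the conditional mean of $\hat m$ is
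$$\Psi(\hat p)+\Psi^{(1)}[\Delta]+\tfrac12\Psi^{(2)}[v,2y-v]+\tfrac16\Psi^{(3)}[u,u,3y-2u].$$

Replacing $y$ by $\Delta$ changes this by at most $K\|\Delta-y\|_2$, which is $\mathcal E_n$ by (9). By symmetry of the forms,
$$\begin{aligned}\Psi^{(2)}[\Delta,\Delta]-\Psi^{(2)}[v,2\Delta-v]&=\Psi^{(2)}[\Delta-v,\Delta-v],\\ \Psi^{(3)}[\Delta,\Delta,\Delta]-\Psi^{(3)}[u,u,3\Delta-2u]&=\Psi^{(3)}[\Delta-u,\Delta-u,\Delta+2u].\end{aligned}$$

Expand $\psi_x$ to third order along the segment from $\hat p$ to $p$, which lies in $\mathcal D$, and integrate against $Y(x)$. Proposition 1 bounds the absolute conditional bias by
$$\mathcal E_n+K\big\{\|\Delta\|_4^4+\|\Delta-v\|_2^2+\|\Delta-u\|_{8/3}^2\,\|\Delta+2u\|_4\big\}.$$
By Young's inequality, the last product is at most
$$\|\Delta-u\|_{8/3}^{8/3}+K\|\Delta\|_4^4+K\|\Delta-u\|_4^4.$$
Each approximation error here is of the form (9) with $cr\ge4\theta$. Together with (10), this shows that the expected absolute conditional bias is $\mathcal E_n$.

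### C.4 Variance

The first term of $\hat m$ has conditional variance $O(1/n)$. Expand the other two by multilinearity, writing each $u_i$, $v_i$ and $y_i$ as its mean plus a centered part. Consider one resulting term with $j\ge1$ centered arguments. They come from different folds and lie in $V_{c_1},\dots,V_{c_j}$, where $c_1\le\dots\le c_j$. Let $T$ be the form in these arguments, with the other arguments held at their means.

By (1), the coefficient vector of each centered argument has covariance at most $n^{-1+o(1)}$ times the identity. The second moment of the term is therefore at most
$$n^{-j+o(1)}\sum_{a_1,\dots,a_j}T[e_{a_1},\dots,e_{a_j}]^2.$$

For $i<j$, let $H_i$ be the sum of the basis elements of $V_{c_i}$ with independent random signs. By (8), $\mathbb E\|H_i\|_4^4\le n^{2c_i+o(1)}$. The sum in the last display equals
$$\mathbb E\sum_aT[H_1,\dots,H_{j-1},e_a]^2=\mathbb E\sup_{e\in V_{c_j},\,\int e^2=1}T[H_1,\dots,H_{j-1},e]^2.$$
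Apply Proposition 1 with exponent 2 for $e$ and exponent 4 for the other arguments, of which there are at most two. Since $\|e\|_2\le n^{o(1)}$, the second moment of the term is at most
$$n^{-j+c_1+\dots+c_{j-1}+o(1)}.$$
For $j=1,2,3$, the exponent is at most $-1$, $-2(1-\theta)$ and $-3(1-\theta)$, up to $o(1)$. The stochastic error is thus polynomially small, and the risk is $\mathcal E_n$. Since $\theta<1$ was arbitrary, the theorem follows. ∎

## D Proof of Proposition 2 and the upper bound in Theorem 3.2

### D.1 Estimation of the hazards

Fix $i\in\{1,2\}$ and consider the hazards of order $\sigma_i$. In this section, put
$$k_n=\lfloor\ell/(\sigma_i\log\ell)\rfloor,\qquad d=\lceil\ell\rceil,\qquad L=\lceil eBd^{\sigma_i}\rceil.$$
Uniformly over $k\le k_n$,
$$K^k=n^{o(1)},\qquad\ell^k\le n^{1/\sigma_i},\qquad\ell^k/k!\le(e\ell/k_n)^{k_n}=n^{o(1)}.\tag{11}$$

After more than $k_n$ jumps, set the estimated hazards equal to one. For $k\le k_n$, let $\mathcal V_k$ be the space of functions on $[0,1]^q\times S_{k+1}$ that are polynomials of total degree less than $d$ on each cell of mesh $1/L$. The time indices of a cell form a nondecreasing sequence. By (11), the dimension of $\mathcal V_k$ therefore satisfies
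$$D_k\le L^q\binom{L+k}{k+1}\binom{d+k+q}{k+q+1}\le\frac{L^q(2L)^{k+1}(2d)^{k+q+1}}{(k!)^2}\le\ell^{(\sigma_i-1)k}n^{o(1)}.\tag{12}$$

For large $n$, a cell has $|\cdot|_1$-diameter at most $d/L$. For each hazard $\lambda=\lambda_{\mathbf zj}$, Taylor's theorem provides $h^*\in\mathcal V_k$ with
$$|h^*-\lambda|\le B^{1+d}(d!)^{\sigma_i-1}(d/L)^d\le Be^{-d}\le B/n.$$

Let $\mathcal H$ be a minimal $1/n$-net of $\{h\in\mathcal V_k:|h|\le2B\}$ in supremum norm, so that $\log|\mathcal H|\le KD_k\ell$. Let $I_t$ indicate that, just before $t$, the subject is uncensored and has visited exactly the sequence $\mathbf z$. Let $N$ count the observed event $j$ following $\mathbf z$, which occurs at most once. Choose $\hat h\in\mathcal H$ to minimize the training average of
$$\mathcal L_h=\int_0^1I_th_t^2\,dt-2\int_0^1h_t\,dN_t,$$
where $h_t$ is $h$ evaluated along the path. Define $\hat\lambda$ by truncating $\hat h$ to $[1/B,B]$.

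The variable $\mathcal L_h-\mathcal L_\lambda$ is bounded by $K$. Its mean is $\mathcal R(h)=\mathbb E\int_0^1I_t(h_t-\lambda_t)^2dt$, and its second moment is at most $K\mathcal R(h)$. Apply Bernstein's concentration inequality and a union bound. With probability at least $1-1/n$, its training average is within $\mathcal R(h)/2+KD_k\ell/n$ of $\mathcal R(h)$ for all $h\in\mathcal H$. Comparing $\hat h$ with the element of $\mathcal H$ nearest to $h^*$ gives $\mathbb E\mathcal R(\hat h)\le KD_k\ell/n$.

The measure defining $\mathcal R$ has Lebesgue density at least $K^{-k-1}$. Also, expansion in Legendre polynomials on each cube gives
$$\sup_wh(w,\mathbf t)^2\le(Ld^2)^q\int h(w,\mathbf t)^2dw,\qquad h\in\mathcal V_k.$$
Applying this to $\hat h-h^*$ shows that
$$\sup_w\mathbb E\int_{S_{k+1}}(\hat\lambda-\lambda)^2(w,\mathbf t)\,d\mathbf t\le n^{-1+o(1)}D_k.\tag{13}$$

Let $E_i(t)$ be the sum of $|\hat\lambda-\lambda|$ over the permitted events of type $i$, evaluated at time $t$ along an independent full path. Fix $r\in[1,2]$. There are at most $K^k$ state sequences with $k$ jumps, each with history density at most $B^k$. By Hölder's inequality and (11)–(13), these histories contribute at most
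$$n^{o(1)}(D_k/n)^{r/2}(1/k!)^{1-r/2}\le n^{-r/2+o(1)}\ell^{k(r\sigma_i/2-1)}\le n^{-\min(r/2,\,1/\sigma_i)+o(1)}$$
to $\mathbb E[\int_0^1E_i(t)^rdt\mid W=w]$. Histories with more than $k_n$ jumps contribute at most $\sum_{k>k_n}K^k/k!=n^{-1/\sigma_i+o(1)}$. Summing over $k$ gives
$$\sup_w\mathbb E\Big[\int_0^1E_i(t)^r\,dt\,\Big|\,W=w\Big]\le n^{-\min(r/2,\,1/\sigma_i)+o(1)},\qquad1\le r\le2.\tag{14}$$

### D.2 Oracle efficiency

Put $\bar E_i=\int_0^1E_i(t)\,dt$, which is bounded by $K$. Given the training sample and $X^t$, couple the true and fitted processes so that they make each jump together at the smaller of their two hazards. Until they separate, they do so at rate $E_1$. Hence
$$|\hat M_t-M_t|\le2\,\mathbb E[\bar E_1\mid X^t,\text{training sample}].\tag{15}$$
Together with (14) for $r=2$, this proves the two nuisance bounds in Proposition 2.

Theorem 2.1 of Sandqvist (2024) applies because the true and fitted laws satisfy coarsening at random and positivity. It states that, with the training sample held fixed,
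$$b(w):=\mathbb E[\hat Y^*-Y\mid W=w]=\mathbb E\Big[\int_0^1(M_t-\hat M_t)(\hat\gamma_t-\gamma_t)\frac{G_t}{\hat G_t}\,dt\,\Big|\,W=w\Big].$$
Since $E_2(t)$ is determined by $X^t$ and the training sample, (15) gives $\mathbb E|b(w)|\le K\,\mathbb E[\bar E_1\bar E_2\mid W=w]$.

If $\sigma\ge2$, apply (14) with $r=1$ to the factor of order $\sigma$, and bound the other factor by $K$. If $\sigma<2$, use Hölder's inequality with $r=2/\sigma\in(1,2]$. The factor of order $\sigma$ then has $L^r$ norm at most $n^{-1/2+o(1)}$. The other factor is bounded and has polynomially small mean, so its norm with the conjugate exponent is polynomially small. Thus, for some $c>0$,
$$\sup_w\mathbb E|b(w)|\le\begin{cases}n^{-1/\sigma+o(1)},&\sigma\ge2,\\Kn^{-1/2-c},&\sigma<2.\end{cases}\tag{16}$$

The formula for the pseudo-outcomes gives
$$|\hat Y^*-Y^*|\le K\Big\{\bar E_2+1_{(C<1)}|\hat M_C-M_C|+\int_0^1|\hat M_t-M_t|\,dt\Big\}.$$
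The conditional density of $C$ on $[0,1)$ is at most $B$, and both pseudo-outcomes are bounded. By (14) and (15), $\sup_w\mathbb E[(\hat Y^*-Y^*)^2\mid W=w]\to0$.

Given the training sample and the covariates, the variables $\hat Y_i^*-Y_i^*-b(W_i)$ are independent and centered. Conditioning only on the covariates of the second half, we obtain
$$\mathbb E\big[|\hat m-\tilde m|\,\big|\,(W_i)\big]\le\sup_w\mathbb E|b(w)|\sum_i|\omega_i|+o(1)\Big(\sum_i\omega_i^2\Big)^{1/2}.\tag{17}$$
With (16), this completes the proof of Proposition 2. ∎

### D.3 The minimax upper bound

If $q=0$, use equal weights. The oracle risk is $O(n^{-1/2})$, so (16) and (17) give the upper bounds in Theorem 3.2, including the exact root-$n$ bound for $\sigma<2$.

If $q\ge1$, fix an integer $J>q$. Section C.1 shows that $\|m\|_{C^J}\le K$. Use the weights of least squares polynomial regression of degree $J-1$ on a cube in $[0,1]^q$ of side $h=n^{-1/J}$ containing $w_0$.

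By Assumption 1, the rescaled population Gram matrix has eigenvalues bounded above and away from zero. By Bernstein's concentration inequality, the same holds for the empirical matrix, with slightly wider bounds, except with probability $O(1/n)$. Return 0 on the exceptional event. Otherwise the weights reproduce polynomials of degree $J-1$ and satisfy
$$\sum_i|\omega_i|\le K,\qquad\sum_i\omega_i^2\le K/(nh^q).$$
The oracle risk is then at most $K\{h^J+(nh^q)^{-1/2}\}\le Kn^{-(1-q/J)/2}$. Adding (17), using (16), and letting $J$ be arbitrarily large proves the theorem. ∎
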